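# Optimal Input Design for Parameter Estimation under Nonlinear Unmodeled Dynamics with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input used to estimate the parameters of a model also drives the dynamics that the model leaves out. Sarker, Fisher, Gaudio and Annaswamy argued, by analyzing least squares, that spectral lines are then preferable to white noise. This paper determines what the best input and the best estimator can achieve. We consider a stable, fully observed linear plant $(A,B)$ with Gaussian noise, perturbed by an unknown Lipschitz function of past inputs whose memory fades at rate $\rho$. All errors are worst case over that function.

We prove three results. First, a random input repeated periodically attains error of order $T^{-1/2}$ from $T$ samples. Its asymptotic constants are optimal among all inputs with the same per-step mean-square bound, including adaptive ones. Second, under Gaussian white noise no estimator of $A$ attains this rate. With $m$ inputs, if some eigenvalue of $A$ has modulus at most $\rho$, the best error is $\exp\big(-(4+o(1))\sqrt{\log(1/\rho)\log T/m}\big)$. Otherwise, for controllable plants with small unmodeled gain, it is a power of $T$ whose exponent we determine. Third, deterministic inputs of bounded amplitude can attain the rate $T^{-1/2}$, but their optimal asymptotic squared error for $B$ is larger by exactly the factor $\max\{1,1/(2\log_2(1/\rho))\}$.

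## 1. Introduction

Aircraft, robots and power converters are controlled using low-order models whose parameters are estimated from experiments. These models omit actuator dynamics, flexible modes and nonlinearities. The omitted effects differ from noise in one useful respect: they respond in the same way whenever the same input is applied.

Much of the finite-sample theory of identification assumes that nothing is omitted and uses white noise as the input. Sarker et al. [1] questioned this practice. They added deterministic unmodeled dynamics to the plant, bounded the least-squares error under sums of sinusoids, and showed that least squares can be inconsistent under white noise.

Their analysis leaves the underlying questions open. The failure under white noise might be a defect of least squares that a better estimator would remove. Their bound for spectral lines contains a term that need not vanish with more data. Finally, their input is both repetitive and deterministic, and it is unclear which property helps.

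We answer these questions for unmodeled dynamics that are a Lipschitz, fading-memory function of past inputs. Repetition is the property that helps. If the input never nearly repeats, the unmodeled dynamics can imitate colored noise and conceal a change in $A$ from every estimator. Determinism can hurt, because the unmodeled dynamics can predict a deterministic input from its past and conceal a change in $B$. An input that is drawn at random and then repeated avoids both effects and is asymptotically optimal.

## 2. Problem Formulation

We consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k+\eta_k,\qquad w_k=F(h_k),\qquad h_k=(u_{k-1},u_{k-2},\dots), \tag{1}$$

for $0\le k<T$. Here $x_k\in\mathbb R^n$ is observed, $u_k\in\mathbb R^m$ is the input, and the $\eta_k$ are i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. We take $x_0=0$, and signals vanish at negative times. We call $h_k$ the *history* at time $k$.

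Fix $\gamma>0$ and $0<\rho<1$. For $h=(h(0),h(1),\dots)$, let $\|h\|_\rho=\sum_{j\ge0}\rho^j\|h(j)\|$. The unknown map $F$ belongs to the class $\mathcal F$ defined by

$$\|F(0)\|\le\gamma,\qquad \|F(h)-F(h')\|\le\gamma\|h-h'\|_\rho. \tag{2}$$

For example, $\mathcal F$ contains every system $z_{k+1}=f(z_k,u_k)$, $w_k=g(z_k)$, of any order, that is started at a zero equilibrium with $g(0)=0$, where $f$ is $\rho$-Lipschitz in $z$ and $1$-Lipschitz in $u$, and $g$ is $\gamma$-Lipschitz.

This is the model of [1] with two specifications. The Lipschitz condition is taken in a fading-memory norm [11]. Also, $w_k$ does not depend on $u_k$, since unrestricted dependence would make $B$ unidentifiable.

A *policy* selects $u_k$ from the observations up to time $k$ and a private random seed. It may depend on $T$. It is *admissible* if $\mathbb E\|u_k\|^2\le a^2$ for every $k$ and every plant under consideration. Estimators may use all observations and the seed.

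**Related Work.** When $w_k=0$, estimation rates and input design are well understood [3, 4, 5, 6]. Finite-sample results for periodic inputs to linear systems appear in [7, 8]. Unmodeled dynamics motivate the sinusoidal exploration in [1, 2]. Worst-case identification has treated linear unmodeled dynamics [14] and the estimation of an entire fading-memory system [13], and has used de Bruijn-type inputs [12].

The design we prove optimal follows established practice. Pintelon and Schoukens [9] use random periodic inputs and compare periods to separate noise from nonlinear distortion; see also [10]. Randomization is known to protect against model error [21] and arbitrary disturbances [15, 16]. Our estimate of $B$ subtracts a fitted nuisance term, as in partially linear regression [17].

Two ideas come from variance estimation in nonparametric regression [18, 19, 20]: a rough regression function can imitate noise, and differences of nearby observations cancel that function. Here the regressors are overlapping infinite histories that may be chosen by feedback, and the imitation must be causal and time-invariant. To our knowledge, the optimal constants and the white-noise rates below are new.

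> **Algorithm 1. Estimation with a repeated random input**
>
> 1. Set $R=\ell=\lceil\log\log T\rceil$ and $p=\lfloor T/R\rfloor$. Use only the first $pR$ transitions.
> 2. Draw $u_0,\dots,u_{p-1}$ independently and uniformly from $\{\pm a\mathbf e_1,\dots,\pm a\mathbf e_m\}$. Apply this segment $R$ times.
> 3. Let $\tilde x_k$ be $x_k$ minus the average of $x_l$ over $l\equiv k \pmod p$. Set
> $$\hat A=\Big(\sum_k x_{k+1}\tilde x_k^\top\Big)\Big(\sum_k\tilde x_k\tilde x_k^\top\Big)^\dagger. \tag{3}$$
> 4. Let $y_k=x_{k+1}-\hat Ax_k$ and $c_k=(u_{k-1},\dots,u_{k-\ell})$, with input indices modulo $p$. Let $\hat f(c)$ be the average of $y_k$ over the times with $c_k=c$.
> 5. Set
> $$\hat B=\Big(\sum_k (y_k-\hat f(c_k))u_k^\top\Big)\Big(\sum_k u_ku_k^\top\Big)^\dagger. \tag{4}$$

The input consists of at most $p=o(T)$ spectral lines. The algorithm does not use $\gamma$, $\rho$ or $\sigma$.

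### 2.1. Summary of Results

For the system (1)–(2), under Assumption 1 below, we prove the following.

- Every bounded periodic input with period $o(T)$ estimates $A$ at the rate $T^{-1/2}$. For any admissible policy whose histories stay apart, we give a lower bound in terms of their separation (Section 4, Proposition 2 and Theorem 1).
- Algorithm 1 simultaneously attains the smallest local asymptotic risks for $A$ and $B$ over all admissible policies and estimators. These risks do not depend on $\gamma$ or $\rho$ (Section 5, Theorem 2).
- Under Gaussian white noise, the rate $T^{-1/2}$ is unattainable for $A$. We find the best rate when $A$ has a mode at least as fast as $\rho$, and otherwise when the plant is controllable and $\gamma$ is small (Section 5.1, Theorem 3).
- We find the optimal risk for $B$ over deterministic inputs of bounded amplitude, as a function of the permitted period. A fixed finite set of frequencies does not permit uniformly consistent estimation of $B$ (Section 6, Theorem 4 and Proposition 4).

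**Assumption 1.** The pair $(A,B)$ lies in a fixed, sufficiently small neighborhood of a pair $(A_0,B_0)$ with $A_0$ Schur stable.

We may therefore fix $\kappa\in(\rho,1)$ such that $\|A^j\|\le C\kappa^j$ throughout the neighborhood. Admissibility then gives $\mathbb E\|x_k\|^2\le C$.

Section 3 defines the measures of error. Sections 4–6 state the results, and the Appendix contains their proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudoinverse, and $\mathbf e_i$ for coordinate vectors. Constants may depend on $A_0,B_0,n,m,a,\sigma,\gamma,\rho$, but not on $T$ or $F$. The symbol $\tilde O$ hides powers of $\log T$. Let $\alpha$ be the smallest modulus of an eigenvalue of $A_0$, and put

$$\lambda=\log\frac1\rho,\qquad \Gamma=\sum_{j\ge0}A_0^j(A_0^j)^\top,\qquad \beta=\frac{\log\max\{1,\alpha/\rho\}}{2\lambda}.$$

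Since $\alpha<1$, we always have $0\le\beta<1/2$.

## 3. Preliminaries

### 3.1. Local Minimax Error

We use the local asymptotic minimax risk

$$\mathcal R_A=\sup_{M>0}\ \limsup_{T\to\infty}\ \sup_{A,B,F}\ \mathbb E\min\{T\|\hat A-A\|_F^2,\,4M^2\}.$$

The inner supremum is over $F\in\mathcal F$ and $\|A-A_0\|_F,\|B-B_0\|_F\le M/\sqrt T$. The risk $\mathcal R_B$ is defined likewise.

All $O_P$ and $o_P$ statements hold along every sequence of plants with $(A,B)\to(A_0,B_0)$ and $F\in\mathcal F$. The loss is bounded and uniformly continuous. Hence an expansion $\sqrt T(\hat A-A)=Z_T+o_P(1)$ with $\limsup\mathbb E\|Z_T\|_F^2\le v$ implies $\mathcal R_A\le v$, and similarly for $B$.

Slower rates are described as follows.

**Definition 1.** Fix a policy. A rate $\delta_T$ is *attainable* if some estimator satisfies $\|\hat A-A\|=O_P(\delta_T)$. It is a *lower bound* if there are matrices $A_T$ with $\|A_T-A_0\|=\delta_T$ such that every estimator satisfies

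$$\liminf_{T\to\infty}\ \max_{A\in\{A_0,A_T\}}\ \sup_{F\in\mathcal F}\ \mathbb P_{A,B_0,F}\big(\|\hat A-A\|\ge\delta_T/2\big)\ge\frac12.$$

### 3.2. An Information Bound

**Proposition 1** (van Trees inequality [22]). *Consider a family of plants*

$$x_{k+1}=A_0x_k+B_0u_k+Dz_k+\eta_k,\qquad D\in\mathbb R^{n\times q},\quad \|D\|_F\le M/\sqrt T,$$

*where $z_k$ is a known function of the states and inputs up to time $k$, with bounded second moments. Every estimator satisfies*

$$\sup_D\mathbb E\min\{T\|\hat D-D\|_F^2,4M^2\}\ge n\operatorname{tr}\big[(\sigma^{-2}\Sigma+\pi^2nqM^{-2}I)^{-1}\big],$$

*where $\Sigma$ is an average over $D$ of $T^{-1}\sum_k\mathbb E z_kz_k^\top$.*

This is the matrix form of the inequality, with a product $\cos^2$ prior on the cube inscribed in the ball. The truncation is harmless because $\hat D$ can first be projected onto the ball.

### 3.3. Response to Periodic Inputs

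Write $x_k=\mu_k+\xi_k$, where $\mu_0=\xi_0=0$ and

$$\mu_{k+1}=A\mu_k+Bu_k+w_k,\qquad \xi_{k+1}=A\xi_k+\eta_k.$$

For a periodic input, a superscript $\circ$ denotes its two-sided periodic extension and the resulting periodic steady-state signals.

**Lemma 1.** *For a periodic input with $\|u_k\|\le a$, the following hold with constants independent of the period.*

1. *The signals $w_k,\mu_k$ are bounded, $\|w_k-w_k^\circ\|\le C\rho^k$, and $\|\mu_k-\mu_k^\circ\|\le C\kappa^k$.*
2. *If $h_k^\circ$ and $h_l^\circ$ agree in their first $t$ entries, then $\|w_k^\circ-w_l^\circ\|\le C\rho^t$ and $\|\mu_k^\circ-\mu_l^\circ\|\le C\kappa^t$.*

## 4. Recurrence of Exogenous Signals

By Lemma 1, removing the periodic part of the state removes the effect of both the input and the unmodeled dynamics, apart from a transient. What remains is the response to noise, which identifies $A$.

**Proposition 2.** *Let the input be chosen before the experiment, with $\|u_k\|\le a$ and period $p=o(T)$. The estimator (3), computed from complete periods, satisfies*

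$$\sqrt T(\hat A-A)=\frac1{\sigma^2\sqrt T}\sum_{k<T}\eta_k\xi_k^\top\Gamma^{-1}+o_P(1).$$

*Consequently, $\mathcal R_A\le n\operatorname{tr}\Gamma^{-1}$.*

For a converse, we measure how closely an input repeats itself.

**Definition 2** (Separation). Let $\operatorname{dist}(h,h')=\sup_j\rho^j\|h(j)-h'(j)\|_\infty$. A policy has *separation* $\epsilon_T$ if, with probability tending to one uniformly over the plants,

$$\operatorname{dist}(h_k,h_l)\ge\epsilon_T\qquad\text{for all }2\le k\le T,\quad 0\le l<k.$$

**Theorem 1.** *There is $c>0$ such that, for every admissible policy with separation $\epsilon_T\in[1/T,1]$, every positive sequence*

$$\delta_T\le c\,\frac{\epsilon_T^2\,T^{-\beta}}{\log^3T}$$

*is a lower bound for estimating $A$.*

The theorem allows adaptive policies and holds for every $\gamma>0$. Call a policy *diffuse* if, for $k\ge1$, the conditional law of $u_k$ given earlier inputs has a density bounded uniformly over $k$, $T$ and the plants.

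**Lemma 2.** *For every $\varepsilon>0$, a diffuse policy has separation $\exp\big(-(2+\varepsilon)\sqrt{\lambda\log T/m}\big)$.*

## 5. Optimal Estimation with Unmodeled Dynamics

**Theorem 2.** *Every admissible policy and estimator satisfy*

$$\mathcal R_A\ge n\operatorname{tr}\Gamma^{-1},\qquad \mathcal R_B\ge\frac{nm^2\sigma^2}{a^2}.$$

*Algorithm 1 attains equality in both bounds.*

The lower bound for $B$ holds even when $A$ is known and $F=0$. Unmodeled dynamics therefore cost nothing to first order in estimating $B$. The optimal risk for $A$ does not depend on $a$. At the scale $T^{-1/2}$, the effect of a change in $A$ on the input response can be absorbed into $F$, so a stronger input does not help.

If the optimal constants are not needed, two periods give a finite-time guarantee.

**Proposition 3.** *Run Algorithm 1 with $R=2$ and $\hat f=0$. For every plant under consideration and every $1\le t\le T/C$, with probability at least $1-e^{-t}$,*

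$$\max\{\|\hat A-A\|,\|\hat B-B\|\}\le C\sqrt{t/T}.$$

### 5.1. Sharp Rates with White Noise

**Theorem 3.** *Let the $u_k$ be i.i.d. $\mathcal N(0,(a^2/m)I)$, and let $\varepsilon>0$.*

1. *Suppose $\alpha\le\rho$. Then $\exp\big(-(4+\varepsilon)\sqrt{\lambda\log T/m}\big)$ is a lower bound, and $\exp\big(-(4-\varepsilon)\sqrt{\lambda\log T/m}\big)$ is attainable.*
2. *Suppose $\alpha>\rho$, so that $\beta=\frac12\big(1-\frac{\log\alpha}{\log\rho}\big)$. Then $T^{-\beta-\varepsilon}$ is a lower bound. If $(A_0,B_0)$ is controllable and $\gamma\le\gamma_0(A_0,B_0,\rho)$ for a suitable $\gamma_0>0$, then $T^{-\beta+\varepsilon}$ is attainable.*

*Both lower bounds hold for every admissible diffuse policy.*

In the first case, accuracy $\delta$ requires more samples than any power of $1/\delta$, whereas Proposition 3 needs $O(\delta^{-2})$. In the second case, the slow tail of the impulse response reveals $A$ once the unmodeled response has died out. That tail is weak, so the exponent stays below $1/2$.

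**Example 1** (Added noise or feedback). Adding independent Gaussian noise of fixed positive definite covariance to any policy makes it diffuse. So is the policy $u_k=Kx_k+s_k$, with $s_k$ deterministic and $K$ fixed and of full row rank, since $u_k$ contains the fresh term $K\eta_{k-1}$. When these policies are admissible, the lower bounds apply however many spectral lines they contain.

**Example 2** (Random signs without repetition). Draw all $T$ inputs independently from the distribution in Algorithm 1. Histories at two different times agree in their first $t$ entries with probability at most $2^{-t}$. Taking $t=\lceil(2+\varepsilon)\log_2T\rceil$ gives separation $a\rho^t$. If $\alpha\le\rho$ and $\rho>2^{-1/8}$, Theorem 1 rules out the rate $T^{-1/2}$. Thus the repetition in Algorithm 1 cannot in general be omitted.

## 6. Estimation Bounds for Deterministic Spectral Lines

For $0<\theta\le1$, let $\mathcal D_\theta$ be the class of deterministic open-loop inputs with $\|u_k\|\le a$ and period at most $T^\theta$. Every deterministic input of length $T$ with this amplitude bound belongs to $\mathcal D_1$.

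**Theorem 4.** *Over inputs in $\mathcal D_\theta$ and all estimators,*

$$\inf\mathcal R_B=\frac{nm^2\sigma^2}{a^2\min\{1,\ 2\theta\log_2(1/\rho)\}}.$$

*The infimum is approached by designs that also attain $\mathcal R_A=n\operatorname{tr}\Gamma^{-1}$.*

Randomization therefore lowers the optimal risk exactly when $\rho>1/\sqrt2$. In that range, its advantage is proportional to the memory time $1/\lambda$.

The formula reflects an entropy constraint. A perturbation of size $T^{-1/2}$ can depend freely on about $\log T/(2\lambda)$ past inputs without violating (2). A sequence of period $p$ has at most $\log_2p$ bits of entropy in a window of that length. Only the part of the input that is unpredictable from this window carries information about $B$.

With a fixed number of frequencies, the input is entirely predictable.

**Proposition 4.** *Let $u_k=\sum_{i=1}^d(b_i\cos\omega_ik+b_i'\sin\omega_ik)$ be admissible, with deterministic frequencies and possibly random coefficients drawn before the experiment. Let*

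$$0<\delta\le4^{-d}\min\{\gamma\rho^{2d},\ \sigma/(a\sqrt{2d})\}.$$

*For every $T$ and every estimator, some plant with $A=A_0$, $\|B-B_0\|\le\delta$ and $F\in\mathcal F$ has $\mathbb P(\|\hat B-B\|\ge\delta/2)\ge1/4$.*

## 7. Conclusions

For stable plants with Lipschitz fading-memory unmodeled dynamics driven by past inputs, the advantage of periodic inputs over white noise holds against every estimator. A repeated random input attains the optimal asymptotic risk for both system matrices. Deterministic inputs lose an explicit factor when the unmodeled memory is long.

These conclusions are worst case over $\mathcal F$, and a particular nonlinearity may be easier to handle. We have not treated unmodeled dynamics that depend on the state, or closed-loop regret.

## References

1. A. Sarker, P. Fisher, J. E. Gaudio, A. M. Annaswamy. Accurate parameter estimation for risk-aware autonomous systems. arXiv:2006.12687.
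2. P. A. Fisher, A. M. Annaswamy. Adapt and stabilize, then learn and optimize: A new approach to adaptive LQR. arXiv:2512.04565.
3. M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing. COLT, 2018.
4. A. Wagenmaker, K. Jamieson. Active learning for identification of linear dynamical systems. COLT, 2020.
5. Y. Zhou, S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
6. K. Ito, A. Proutiere. Optimal centered active excitation in linear system identification. arXiv:2604.05518.
7. A. Tsiamis, M. Abdalmoaty, R. S. Smith, J. Lygeros. Finite sample frequency domain identification. arXiv:2404.01100.
8. R. A. González et al. Finite sample MIMO system identification with multisine excitation. arXiv:2510.26929.
9. R. Pintelon, J. Schoukens. *System Identification: A Frequency Domain Approach*, 2nd ed. Wiley, 2012.
10. J. Schoukens, L. Ljung. Nonlinear system identification: A user-oriented roadmap. arXiv:1902.00683.
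11. S. Boyd, L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.*, 1985.
12. P. M. Mäkilä. Robust identification and Galois sequences. *Int. J. Control*, 1991.
13. M. A. Dahleh, E. D. Sontag, D. N. C. Tse, J. N. Tsitsiklis. Worst-case identification of nonlinear fading memory systems. *Automatica*, 1995.
14. S. R. Venkatesh, M. A. Dahleh. On system identification of complex systems from finite data. *IEEE Trans. Automat. Control*, 2001.
15. O. Granichin. Linear regression and filtering under nonstandard assumptions (arbitrary noise). *IEEE Trans. Automat. Control*, 2004.
16. M. Simchowitz, R. Boczar, B. Recht. Learning linear dynamical systems with semi-parametric least squares. COLT, 2019.
17. P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.
18. L. Wang, L. D. Brown, T. T. Cai, M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 2008.
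19. J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
20. Y. Shen, C. Gao, D. Witten, F. Han. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 2020.
21. C. F. J. Wu. On the robustness and efficiency of some randomized designs. *Ann. Statist.*, 1981.
22. H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.
23. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
24. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
25. P. Harremoës, F. Topsøe. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Trans. Inform. Theory*, 2001.

# Appendix

**Organization of the appendix.** Appendix A collects probabilistic tools, and Appendix B treats periodic inputs. Appendices C–F prove Theorems 1–4, respectively, together with the accompanying statements.

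## A. Probabilistic Inequalities

We use the Pinsker, Azuma, bounded-differences and Gaussian Poincaré inequalities [23]. We also use two standard facts.

- A quadratic form $\eta^\top Q\eta$ has variance at most $2\sigma^4\|Q\|_F^2$. With probability at least $1-2e^{-t}$, it is within $C(\|Q\|_F\sqrt t+\|Q\|t)$ of its mean (Hanson–Wright [24]).
- Suppose two systems under the same policy differ by a term $g_k$ added to $\eta_k$, where $g_k$ is determined by the observations up to time $k$. Their Kullback–Leibler divergence is $\sum_k\mathbb E\|g_k\|^2/(2\sigma^2)$, with expectation under the first system.

**Lemma 3** (cf. [25]). *If $Z,Z'$ are i.i.d. on a finite set, then $2\mathbb P(Z\ne Z')\le H(Z)$, with entropy in bits.*

*Proof.* The difference of the two sides is $\sum_ip_i\phi(p_i)$, where $\phi(t)=-\log_2t-2(1-t)$. On $(0,1/2]$, the function $\phi$ is nonnegative and decreasing. This proves the claim if all $p_i\le1/2$. Otherwise, write the largest mass as $1-q$. The sum is at least $(1-q)\phi(1-q)+q\phi(q)$. This is nonnegative by the standard binary entropy bound $H(q)\ge4q(1-q)$. ∎

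The next lemma supplies a Lipschitz function whose values at separated histories are independent.

**Lemma 4.** *Let $1/T\le\epsilon\le1$, with $T$ large. There are a finite array $G$ of independent standard Gaussians and a map $h\mapsto\zeta(h)\in\mathbb R^{2n}$, linear in $G$, with the following properties.*

1. *$\zeta(0)=0$ and $\mathbb E\|\zeta(h)\|^2\le2n$.*
2. *With probability $1-o(1)$, the map $\zeta$ is $C\epsilon^{-1}\log T$-Lipschitz for $\|\cdot\|_\rho$.*
3. *Suppose the entries of $h,h'$ have norm at most $T$. If $\operatorname{dist}(h,h')\ge\epsilon$, then $\zeta(h)$ and $\zeta(h')$ use disjoint entries of $G$. If $\operatorname{dist}(h,0)\ge\epsilon$, then $\zeta(h)\sim\mathcal N(0,I)$.*

*Proof.* We construct one coordinate and take $2n$ independent copies. Put $L=2T^2$, $\ell=\lceil3\log T/\lambda\rceil$ and $d=m\ell$. For an integer $i$ and $t\in[i,i+1]\subset[-L,L]$, set

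$$\psi(t)=\cos\big(\tfrac\pi2(t-i)\big)\mathbf e_i+\sin\big(\tfrac\pi2(t-i)\big)\mathbf e_{i+1}\in\mathbb R^{\{-L,\dots,L\}}.$$

Extend $\psi$ continuously by constants outside $[-L,L]$. Let $y(h)\in\mathbb R^d$ list the coordinates of $2\rho^jh(j)/\epsilon$ for $j<\ell$. Let $G$ be a standard Gaussian tensor of order $d$, with the entry at $(0,\dots,0)$ set to zero. Define

$$\zeta(h)=\langle G,\ \psi(y_1)\otimes\cdots\otimes\psi(y_d)\rangle.$$

Each $\psi(t)$ is a unit vector and $\psi(0)=\mathbf e_0$, which gives property 1.

In property 3, lags $j\ge\ell$ contribute at most $2T^{-2}<\epsilon$ to the distance. Hence $y(h)$ and $y(h')$ lie in $[-L,L]^d$ and differ by at least $2$ in some coordinate. The corresponding vectors $\psi$ have disjoint supports. Taking $h'=0$ shows that the zero entry is unused, so the variance is one.

For property 2, consider a unit cell of $[-L,L]^d$. Each derivative with respect to $y_i$ is $\pi/2$ times $\langle G,v_1\otimes\cdots\otimes v_d\rangle$, where each $v_j$ lies on a unit circle determined by the cell. Each circle has a $1/(2d)$-net of at most $7d$ points. By multilinearity, the supremum over the circles is at most twice the maximum over the product of the nets.

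Over all cells, this involves at most $(14Ld)^d=\exp(O(\log^2T))$ centered Gaussians of variance at most one. Their absolute values are all $O(\log T)$ with probability $1-o(1)$. Finally, $\|y(h)-y(h')\|_1\le2\sqrt m\,\|h-h'\|_\rho/\epsilon$. ∎

## B. Proofs of Lemma 1 and Proposition 2

**Lemma 1.** The claims about $w$ follow from (2). For the state, use

$$\mu_k^\circ=\sum_{j\ge0}A^j(Bu^\circ_{k-1-j}+w^\circ_{k-1-j}).$$

Agreement of $t$ past inputs bounds the difference of two such sums by

$$C\sum_{j<t}\kappa^j\rho^{t-1-j}+C\sum_{j\ge t}\kappa^j\le C\kappa^t.$$

The same calculation with $t=k$ compares $\mu_k$ with $\mu_k^\circ$. ∎

**Proposition 2.** Discarding $o(T)$ samples, assume $T=pR$. Let $P$ be the orthogonal projection onto $p$-periodic sequences. It has rank $p$, and its entries are $1/R$ when $k\equiv l\pmod p$ and zero otherwise. A tilde denotes application of $I-P$. Since $\tilde u=0$,

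$$\hat A-A=\Big(\sum_k(\eta_k+\tilde w_k)\tilde x_k^\top\Big)\Big(\sum_k\tilde x_k\tilde x_k^\top\Big)^{-1} \tag{5}$$

whenever the inverse exists.

The matrix $P$ is doubly stochastic, so Lemma 1 gives $\sum_k(\|\tilde w_k\|+\|\tilde\mu_k\|)\le C$. The terms containing $\tilde w$ or $\tilde\mu$ therefore contribute $O_P(1)$ to each sum in (5).

The linear map $\eta\mapsto\xi$ has bounded operator norm. Each entry of $\sum_k\eta_k(P\xi)_k^\top$ is thus a quadratic form whose matrix has squared Frobenius norm $O(p)$. Its mean is bounded by

$$\frac{CT}{R}\sum_{r\ge1}\kappa^{rp-1}\le Cp\kappa^p\le C.$$

This sum is consequently $O_P(\sqrt p)=o_P(\sqrt T)$.

Likewise, $\mathbb E\sum_k\|(P\xi)_k\|^2=O(p)$. The variance bound for quadratic forms also gives $T^{-1}\sum_k\xi_k\xi_k^\top\to\sigma^2\Gamma$ in probability. Substitution in (5) proves the expansion. Its leading term is a martingale sum whose mean squared Frobenius norm tends to $n\operatorname{tr}\Gamma^{-1}$. ∎

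## C. Proofs of Theorem 1 and Lemma 2

We construct two priors on plants, with different values of $A$, under which the data have asymptotically the same law.

**Step 1: the perturbation.** Take a left eigenvector of $A_0$ for an eigenvalue of modulus $\alpha$. Its real or imaginary part, normalized, is a real unit vector $v$ with $\|v^\top A_0^j\|\le C\alpha^j$. Set

$$A_T=A_0+\delta_Tvv^\top,\qquad J=\Big\lceil\frac{\log T}{2\lambda}\Big\rceil,\qquad s=\frac{c_1\epsilon_T}{\log T},$$

where $c_1$ is a small constant. Define the causal filter

$$(Ez)_k=\delta_Tvv^\top\sum_{j<J}A_0^jz_{k-1-j}.$$

For a causal filter $V$ with coefficients $V_j$, let $|V|_\rho=\sum_j\rho^{-j}\|V_j\|$. This norm is submultiplicative. If the constant $c$ in the theorem is small enough relative to $c_1$, then

$$|E|_\rho\le C\delta_TJ\max\{1,\alpha/\rho\}^J\le s^2,\qquad \delta_T\alpha^J\le Cs^2T^{-1/2}. \tag{6}$$

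In particular, $|(I-E)^{-1}|_\rho\le2$ for large $T$.

**Step 2: the unmodeled dynamics.** Take $\zeta$ from Lemma 4 with $\epsilon=\epsilon_T$. Write $\zeta(h_k)=(\zeta_k',\zeta_k'')$, with both components in $\mathbb R^n$, and put $\nu^2=\sigma^2+s^2$. Both plants below have input matrix $B_0$.

$$\text{Plant 1:}\quad A=A_0,\qquad w=s\zeta'+\frac{\sigma\nu}{s}(I-E)^{-1}E\zeta''.$$

$$\text{Plant 2:}\quad A=A_T,\qquad w=-EB_0u+\Big(sI-\frac{\nu^2}{s}E\Big)\zeta'.$$

These formulas define time-invariant maps $F$ with $F(0)=0$. Indeed, $h_{k-j}$ is obtained from $h_k$ by deleting its first $j$ entries, an operation with Lipschitz constant $\rho^{-j}$.

By (6), every filter applied to $\zeta$ has norm $O(s)$. On the event in Lemma 4(2), both maps $F$ therefore have Lipschitz constant at most $Cc_1+Cs^2$. Choose $c_1$ so that this is at most $\gamma$. Call such arrays $G$ *good*. They have probability $1-o(1)$.

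**Step 3: removal of a small drift.** Let $r_k=x_{k+1}-A_0x_k-B_0u_k$. Under Plant 1,

$$r=\eta+s\zeta'+\frac{\sigma\nu}{s}(I-E)^{-1}E\zeta''. \tag{7}$$

For Plant 2, use the identity

$$x_k=\sum_{j<J}A_0^j(r_{k-1-j}+B_0u_{k-1-j})+A_0^Jx_{k-J}.$$

It shows that Plant 2 satisfies

$$(I-E)r=\eta+\Big(sI-\frac{\nu^2}{s}E\Big)\zeta', \tag{8}$$

except for an additional drift $\delta_Tvv^\top A_0^Jx_{k-J}$ on the right. For good $G$, we have $\mathbb E\|x_k\|^2\le C$ under Plant 2. By (6), its divergence from the system (8) is at most $CT\delta_T^2\alpha^{2J}=o(1)$. We may therefore replace Plant 2 by (8) at a cost of $o(1)$ in total variation.

**Step 4: replacement by independent noise.** Let $\tau$ be the first $k\ge2$ at which $h_k$ has an entry of norm greater than $T$, or is at distance less than $\epsilon_T$ from an earlier history. For good $G$, separation and Markov's inequality give $\mathbb P(\tau<T)=o(1)$ under both plants. By Step 3, the same holds under (7) and (8) after averaging over $G$.

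Reveal the seed and all of $\eta$, and then reveal entries of $G$ only as they are used. The history $h_k$ is determined before $\zeta(h_k)$ is revealed. For $2\le k<\tau$, Lemma 4(3) shows that $\zeta(h_k)$ uses only unrevealed entries and is conditionally $\mathcal N(0,I)$.

From time $\tau$ onward, replace $\zeta(h_k)$ by fresh standard Gaussians. The resulting variables for $k\ge2$ are i.i.d. and independent of the seed, $\eta$ and $\zeta(h_1)$. The data change with probability $o(1)$.

Finally, replace $\zeta(h_0)$ and $\zeta(h_1)$ by fresh standard Gaussians. Since $u_0$ depends only on the seed, these values are independent of $\eta$. In (7) or (8), the replacement shifts $\eta$ by an independent vector of expected Euclidean norm $O(s)$. It costs $O(s/\sigma)=o(1)$ in total variation.

**Step 5: equality of the remaining laws.** In both systems, $r$ is now centered Gaussian and independent of the seed. Regard $E$ as a strictly lower triangular block matrix. Under (7), the covariance of $(I-E)r$ is

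$$\nu^2(I-E)(I-E)^\top+\frac{\sigma^2\nu^2}{s^2}EE^\top.$$

Under (8), it is

$$\sigma^2I+\Big(sI-\frac{\nu^2}{s}E\Big)\Big(sI-\frac{\nu^2}{s}E\Big)^\top.$$

Both equal $\nu^2(I-E-E^\top)+\nu^4s^{-2}EE^\top$. The data are the same function of $r$ and the seed in both systems, so their laws coincide.

The original two mixtures are therefore at total variation distance $o(1)$. This remains true after conditioning on good $G$, which gives priors supported on $\mathcal F$. No estimate is at distance less than $\delta_T/2$ from both $A_0$ and $A_T$. The two error probabilities thus sum to at least $1-o(1)$, proving Theorem 1. ∎

**Lemma 2.** Put $\Lambda=(2+\varepsilon)\sqrt{\lambda\log T/m}$, $\epsilon=e^{-\Lambda}$ and $t=\lfloor\Lambda/\lambda\rfloor$. Let $c_u$ bound the conditional densities. For $k>t$ and $l<k$, successive conditioning on the inputs gives

$$\mathbb P(\operatorname{dist}(h_k,h_l)<\epsilon)\le\prod_{j<t}c_u(2\epsilon\rho^{-j})^m=\exp\Big(-\frac{m\Lambda^2}{2\lambda}+O(\Lambda)\Big)=o(T^{-2}).$$

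For $2\le k\le t$, use only lag zero. These pairs contribute at most $t^2c_u(2\epsilon)^m=o(1)$ in total. A union bound completes the proof. ∎

## D. Proofs of Theorem 2 and Proposition 3

**Lower bound for $B$.** Apply Proposition 1 with $A=A_0$, $B=B_0+D$, $F=0$ and $z_k=u_k$. Then $\operatorname{tr}\Sigma\le a^2$. Use $\operatorname{tr}X^{-1}\ge m^2/\operatorname{tr}X$ and let $M\to\infty$.

**Lower bound for $A$.** Fix $J$ and $M$. Take $A=A_0+D$, $B=B_0$ and

$$F(h)=-D\sum_{j<J}A_0^jB_0h(j).$$

For large $T$, this map belongs to $\mathcal F$ whenever $\|D\|_F\le M/\sqrt T$. Proposition 1 applies with $z_k=x_k-\sum_{j<J}A_0^jB_0u_{k-1-j}$. Expanding the state gives

$$z_k=\sum_{j\ge0}A_0^j\eta_{k-1-j}+\sum_{j\ge J}A_0^jB_0u_{k-1-j}+\sum_{j\ge0}A_0^jDz_{k-1-j}.$$

Since $\mathbb E\|z_k\|^2\le C$, the last two sums have $L^2$ norm $O(\kappa^J+M/\sqrt T)$. Hence

$$\Sigma\preceq\sigma^2\Gamma+C(\kappa^J+M/\sqrt T)I.$$

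Let $T\to\infty$, and then let $J,M\to\infty$.

**Attainment.** Proposition 2 gives the claim for $A$. For $B$, assume again that $T=pR$. Let $f(c)$ be the expectation of $F(h)$ when the first $\ell$ entries of $h$ equal $c$ and the others are independent draws from the input distribution. For $k\ge\ell$,

$$\|w_k-f(c_k)\|\le C\rho^\ell. \tag{9}$$

By Lemma 1, each sum below that involves only $u,w,\mu$ and $c_k$ equals $R$ times its restriction to $\ell\le k<p$, up to $O(R\ell)$.

There are $(2m)^\ell=\tilde O(1)$ possible values of $c$. With probability $1-o(1)$, the following quantities have norm at most $T^{0.6}$ for all of them:

$$\#\{k:c_k=c\}-T(2m)^{-\ell},\qquad \sum_{c_k=c}u_k,\qquad \sum_{c_k=c}(w_k-f(c)),\qquad \sum_{c_k=c}\eta_k.$$

For the first three, the means are $O(R\ell)$, and changing one of the $p$ independent inputs changes the quantity by $O(R\ell)$. The bounded-differences inequality therefore applies. The fourth is conditionally Gaussian with variance $O(T)$.

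Proposition 2 also gives $\max_k\|(A-\hat A)x_k\|\le T^{-0.4}$ with probability $1-o(1)$. Since

$$y_k=Bu_k+w_k+\eta_k+(A-\hat A)x_k,$$

it follows that $\max_c\|\hat f(c)-f(c)\|=\tilde O_P(T^{-0.4})$.

We have $T^{-1}\sum_ku_ku_k^\top\to(a^2/m)I$ in probability. When this matrix is invertible, (4) gives

$$\begin{aligned}(\hat B-B)\sum_ku_ku_k^\top={}&\sum_k\eta_ku_k^\top+\sum_k(w_k-f(c_k))u_k^\top\\&+\sum_c(f(c)-\hat f(c))\sum_{c_k=c}u_k^\top+(A-\hat A)\sum_kx_ku_k^\top.\end{aligned} \tag{10}$$

The last three terms are $o_P(\sqrt T)$, for the following reasons.

- In the first period, the second term is a martingale sum. By (9), the full sum is $O_P(\sqrt{TR}\,\rho^\ell+R\ell)$, and $R\rho^{2\ell}\to0$.
- The third term is $\tilde O_P(T^{0.2})$ by the preceding bounds.
- For the fourth term, $\sum_k\xi_ku_k^\top=O_P(\sqrt T)$ by independence, and $\sum_k\mu_ku_k^\top=O_P(\sqrt{TR})$ by the same martingale argument. Also, $A-\hat A=O_P(T^{-1/2})$.

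Therefore

$$\sqrt T(\hat B-B)=\frac{m}{a^2\sqrt T}\sum_k\eta_ku_k^\top+o_P(1).$$

The leading term has mean squared Frobenius norm $nm^2\sigma^2/a^2$. This proves Theorem 2. ∎

**Proposition 3.** When $R=2$, each $\tilde\xi_k$ equals $\pm(\xi_{j+p}-\xi_j)/2$ for some $j<p$. It contains the independent term $\pm\eta_{j+p-1}/2$, so its covariance is at least $\sigma^2I/4$.

Apply Hanson–Wright to $\sum_k\tilde\xi_k\tilde\xi_k^\top$ and $\sum_k\eta_k\tilde\xi_k^\top$. Their matrices have operator norm $O(1)$ and squared Frobenius norm $O(T)$. The second sum has mean $O(1)$ by Appendix B. Given the input, the remaining terms of (5) are constant or Gaussian, with bounded mean and variance. Thus, with probability at least $1-e^{-t}/2$, the numerator in (5) is $O(\sqrt{Tt})$ and the matrix being inverted is at least $T\sigma^2I/8$.

For $B$, use (10) with $f=\hat f=0$. Azuma's inequality and Gaussian tail bounds give, with probability at least $1-e^{-t}/2$,

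$$\sum_ku_ku_k^\top\succeq\frac{Ta^2}{2m}I,\qquad \Big\|\sum_k(w_k+\eta_k)u_k^\top\Big\|\le C\sqrt{Tt},\qquad \Big\|\sum_kx_ku_k^\top\Big\|\le CT.$$

The claim follows. ∎

## E. Proof of Theorem 3

The lower bounds follow from Theorem 1 and Lemma 2. It remains to construct the estimators.

### E.1. Estimation from Nearly Repeated Histories

This estimator works for every stable $A_0$. Fix $0<\varepsilon<1$, and set

$$\Lambda=(2-\varepsilon)\sqrt{\lambda\log T/m},\qquad \epsilon=e^{-\Lambda},\qquad t=\lceil\Lambda/\lambda\rceil,\qquad N=\lceil\epsilon^{-4}\rceil=T^{o(1)}.$$

With probability $1-o(1)$, all input coordinates lie in $[-\log T,\log T]$.

Divide time into blocks of length $\lceil\log^2T\rceil$. Label a block ending at $k$ by clipping the coordinates of $u_{k-j}$ to this interval and quantizing them with mesh $\epsilon\rho^{-j}$, for $j<t$. The labels are i.i.d. For large $T$, the number $Q$ of possible labels satisfies

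$$Q\le\prod_{j<t}(3\rho^j\epsilon^{-1}\log T)^m=\exp\Big(\frac{m\Lambda^2}{2\lambda}+O(\Lambda\log\log T)\Big)\le T^{2-\varepsilon}.$$

Form $N$ disjoint groups of $K=T^{1-o(1)}$ blocks. The probability that $K$ labels are distinct is largest for the uniform distribution, by Maclaurin's inequality. It is therefore at most $\exp(-K(K-1)/(2Q))$. With probability $1-o(1)$, every group contains two blocks with the same label. Select one such pair from each group, using only the input.

For a pair ending at $k,l$ and any signal $z$, write $\Delta z_i=z_{k+i}-z_{l+i}$. Equal labels imply $\|h_{k+1}-h_{l+1}\|_\rho=\tilde O(\epsilon)$. Consequently,

$$\Delta x_{i+1}=A\Delta x_i+b_i+\Delta\eta_i,\qquad b_i=B\Delta u_i+\Delta w_i=\tilde O(\epsilon),\qquad i=-1,0.$$

Let $\langle y,z\rangle$ denote the average of $yz^\top$ over the $N$ pairs. Condition on the input. Then $b_i$ and $\Delta\mu_i=\tilde O(1)$ are fixed. Restricting each $\xi$ to the noise in its own block causes an error smaller than any power of $1/T$ and makes distinct blocks independent. Hence all averages of products of two of $\Delta x_i,\Delta\eta_i,b_i$ lie within $\tilde O_P(N^{-1/2})=\tilde O_P(\epsilon^2)$ of their conditional means.

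First set

$$\bar A=\langle\Delta x_1,\Delta x_0\rangle\langle\Delta x_0,\Delta x_0\rangle^\dagger.$$

With probability $1-o(1)$, we have $\langle\Delta x_0,\Delta x_0\rangle\succeq\sigma^2I$. Thus $\bar A-A=\tilde O_P(\epsilon)$.

Next use the instrument

$$z=\Delta x_0-\bar A\Delta x_{-1}=\Delta\eta_{-1}+b_{-1}+(A-\bar A)\Delta x_{-1},$$

and set $\hat A=\langle\Delta x_1,z\rangle\langle\Delta x_0,z\rangle^\dagger$. Since $\langle\Delta x_0,z\rangle=2\sigma^2I+o_P(1)$,

$$\hat A-A=\langle b_0+\Delta\eta_0,z\rangle\,(2\sigma^2I+o_P(1))^{-1}.$$

Expand $z$ and take $A-\bar A$ outside the averages. The averages containing $\Delta\eta_0$ are centered, as is $\langle b_0,\Delta\eta_{-1}\rangle$. Each remaining term contains two factors of size $\tilde O_P(\epsilon)$. Therefore $\hat A-A=\tilde O_P(\epsilon^2)$. Since $\varepsilon$ is arbitrary, part 1 follows.

### E.2. Estimation from the Tail of the Impulse Response

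Let $\sigma_u^2=a^2/m$. For an infinite i.i.d. Gaussian history, put $W_j=\sigma_u^{-2}\mathbb E[F(h)h(j)^\top]$. Gaussian integration by parts and (2) give $\|W_j\|\le\gamma\rho^j$. The stationary correlations $C_j=\sigma_u^{-2}\mathbb E[x_ku_{k-1-j}^\top]$ satisfy

$$C_0=B,\qquad C_{j+1}=AC_j+W_j. \tag{11}$$

Let $\hat C_j=(T\sigma_u^2)^{-1}\sum_{k<T}x_ku_{k-1-j}^\top$. For $j=O(\log T)$, its bias from starting at rest is $O(\log T/T)$. The derivative of the sum with respect to one input or noise coordinate at time $i$ is bounded by

$$\|x_{i+1+j}\|+C\sum_{k>i}\kappa^{k-i}\|u_{k-1-j}\|,$$

where terms beyond the horizon are omitted. This has bounded second moment. The Gaussian Poincaré inequality gives $\hat C_j-C_j=O_P(T^{-1/2})$.

Take $J=\lceil\log T/(2\lambda)\rceil$ and write $S_j=[C_j,\dots,C_{j+n-1}]$. Since $\alpha>\rho$, the series $\sum_t\|A^{-1-t}\|\rho^t$ is bounded uniformly near $A_0$. By (11), for $0\le i<n$,

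$$A^{-J}C_{J+i}=A^i\Big(B+\sum_{t<J+i}A^{-1-t}W_t\Big)=A^iB+O(\gamma),$$

where the implied constant depends only on $A_0$ and $\rho$. If $(A_0,B_0)$ is controllable and $\gamma$ is small, the $n$th singular value of $S_J$ is therefore at least

$$c\|A^{-J}\|^{-1}\ge T^{\beta-1/2-o(1)}.$$

As $\beta>0$, the same bound holds for the empirical matrix $\hat S_J$ with probability $1-o(1)$.

Set $\hat A=\hat S_{J+1}\hat S_J^\dagger$. By (11) and $\rho^J\le T^{-1/2}$,

$$\|\hat A-A\|\le\|\hat S_{J+1}-A\hat S_J\|\,\|\hat S_J^\dagger\|=O_P(T^{-\beta+o(1)}).$$

This proves part 2. ∎

## F. Proofs of Theorem 4 and Proposition 4

**Lower bound.** Let $p$ be the period, taking $p=T$ if $\theta=1$. Fix small $\varepsilon,\tau>0$, and put $\ell=\lfloor(1-\varepsilon)\log T/(2\lambda)\rfloor$. We construct a Lipschitz predictor of the input.

Partition $\mathbb R^m$ into cubes of side $\tau$, with offset $\omega\in[0,\tau)^m$. Let $Z_k$ be the cube containing $u_k^\circ$, and let $K$ be uniform modulo $p$. Stationarity and the chain rule give

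$$H(Z_K\mid Z_{K-1},\dots,Z_{K-\ell})\le\frac{H(Z_{K-\ell},\dots,Z_K)}{\ell+1}\le\frac{\log_2p}{\ell+1}.$$

Define $\Pi_\omega(h)$ to be the mean of $u_K^\circ$ given that $Z_{K-1},\dots,Z_{K-\ell}$ are the cubes containing $h(0),\dots,h(\ell-1)$. Set it to zero if that word never occurs.

A conditional variance is half the mean squared distance between two conditionally independent copies. This squared distance is at most $m\tau^2$ within a cube and at most $4a^2$ otherwise. Lemma 3 therefore yields

$$\mathbb E_K\|u_K^\circ-\Pi_\omega(h_K^\circ)\|^2\le a^2\frac{\log_2p}{\ell+1}+m\tau^2. \tag{12}$$

Let $\Pi$ be the average of $\Pi_\omega$ over a uniform offset. Jensen's inequality preserves (12). Two points $u,u'$ fall in different cubes with probability at most $\sqrt m\|u-u'\|/\tau$. Since $\|\Pi_\omega\|\le a$,

$$\|\Pi(h)-\Pi(h')\|\le\frac{2a\sqrt m}{\tau}\rho^{-\ell}\|h-h'\|_\rho.$$

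This Lipschitz constant is $o(\sqrt T)$. For fixed $M$ and large $T$, it follows that $F=-D\Pi\in\mathcal F$ whenever $\|D\|_F\le M/\sqrt T$.

Apply Proposition 1 with $A=A_0$, $B=B_0+D$, this $F$, and $z_k=u_k-\Pi(h_k)$. The first $\ell$ times and any incomplete period contribute $o(T)$ to $\sum_k\|z_k\|^2$. By (12),

$$\limsup_{T\to\infty}\operatorname{tr}\Sigma\le\frac{2a^2\theta\log_2(1/\rho)}{1-\varepsilon}+m\tau^2.$$

Letting $M\to\infty$ and $\varepsilon,\tau\to0$ gives $\mathcal R_B\ge nm^2\sigma^2/(2a^2\theta\log_2(1/\rho))$. Theorem 2 supplies the other term in the minimum.

**Attainment.** Choose positive integers $b,q$, with $m$ dividing $b$, such that $b/q<\min\{1,2\theta\log_2(1/\rho)\}$. Choose $\theta'<\theta$ with $b/q<2\theta'\log_2(1/\rho)$, and let $r=\lfloor\theta'\log_2T/b\rfloor$.

Take a cyclic de Bruijn word over the alphabet $\{\pm1\}^b$, in which every word of $r+1$ letters occurs exactly once. Replace each letter by a block of $q$ inputs. For $0\le t<b$, input $t$ of the block is $a\mathbf e_{1+(t\bmod m)}$ times sign $t$ of the letter. The remaining inputs are zero. The period and the choice of $r$ satisfy

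$$p=q2^{b(r+1)}=O(T^{\theta'}),\qquad \rho^{qr}=o(T^{-1/2}).$$

Use complete periods, with estimators (3) and (4) and $\hat f=0$. Proposition 2 gives the optimal risk for $A$.

Fix $t<b$. Identify each block with the word of $r+1$ letters ending there. Pair it with the block whose word is obtained by reversing sign $t$ of the last letter. At position $t$, paired blocks have opposite inputs, and their histories agree in at least $qr$ entries. Lemma 1 gives

$$\sum_kw_ku_k^\top=O(T\rho^{qr}+1)=o(\sqrt T),\qquad \sum_k\mu_ku_k^\top=O(T\kappa^{qr}+1)=o(T).$$

Also, $\sum_k\xi_ku_k^\top=O_P(\sqrt T)$ and $T^{-1}\sum_ku_ku_k^\top\to(ba^2/(qm))I$. Equation (10), with $f=\hat f=0$, now yields

$$\sqrt T(\hat B-B)=\frac{qm}{ba^2\sqrt T}\sum_k\eta_ku_k^\top+o_P(1).$$

Hence $\mathcal R_B\le nm^2\sigma^2q/(a^2b)$. Let $b/q$ approach its upper limit. This proves Theorem 4. ∎

**Proposition 4.** Write

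$$\prod_{i=1}^d(1-2z\cos\omega_i+z^2)=1-\sum_{j=1}^{2d}\pi_jz^j.$$

Then $1+\sum_j|\pi_j|\le4^d$, and $u_k=\sum_j\pi_ju_{k-j}$ for $k\ge2d$. Take $\|D\|=\delta$ and $F(h)=-D\sum_j\pi_jh(j-1)$. The bound on $\delta$ ensures that $F\in\mathcal F$.

The plants $(A_0,B_0,0)$ and $(A_0,B_0+D,F)$ have different drifts only in the first $2d$ steps. Their divergence is at most $d\,16^d\delta^2a^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimator therefore has error at least $\delta/2$ with probability at least $1/4$ under one of them. ∎
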